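# Limits of Aggregation-Based Bounding Procedures for Parametric Stochastic Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** State aggregation yields a restricted linear program (LP) that bounds the optimal value function of a Markov decision process from above, and a disjunctive LP that bounds it from below. Park et al. showed that, for a given aggregation scheme, neither a change of cost vector nor iterated Bellman inequalities can improve the upper bound. We determine how far the bounds can be improved by choosing the scheme when, as in their patrol application, one scheme must serve all values of the model parameters.

Let the rewards lie in $[0,1]$ and depend affinely on $d$ weights, and let the disturbance law have $m$ free probabilities, with $d,m$ fixed and $d+m\ge1$. Let there be $A\ge2$ actions, let $H\ge2$ be the effective horizon, and let $\varepsilon$ be the required uniform accuracy of the normalized values, with $A^{-H}\le\varepsilon\le\varepsilon_0(d,m)$. Put $N=H^{m/2}\varepsilon^{-(d+m)/2}$. In the worst case over all finite state spaces, the best scheme has $H^{\Theta(N)}$ partitions for the restricted LP and $(AH)^{\Theta(N)}$ for the disjunctive LP. The first requirement persists for iterated Bellman inequalities of any length, even with a different scheme at every stage. The schemes that attain these rates are built from the optimal value functions; we do not give an efficient algorithm for finding them.

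## 1. Introduction

The LP formulation of a dynamic program goes back to Manne (1960), and its restriction to a small space of value functions to Schweitzer and Seidmann (1985); see also de Farias and Van Roy (2003). Park et al. (2011) studied the restriction to functions that are constant on each of a number of disjoint sets of states, which they call partitions. Their approach has two attractive features:

1. The restricted LP has a least feasible solution. It bounds the optimal value function from above, and iterated Bellman inequalities (Wang et al. 2015) on the same partitions do not improve it.
2. A disjunctive LP on the same partitions gives a lower bound, so the error can be certified without solving the original problem.

Within this approach, only the choice of partitions remains. In the perimeter patrol application of Park et al., that choice is made from the structure of the model. It involves neither the weight placed on service delay nor the alert arrival rate. This raises two questions. How many partitions does the best scheme need if its bounds are to be tight for all values of such parameters? Does lifting help if each stage may use different partitions?

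The classical estimate says that the error caused by aggregation is at most the horizon $H$ times the variation of the optimal value within a partition (Tsitsiklis and Van Roy 1996; see also Van Roy 2006, Li and Bertsekas 2025). Hutter (2014) used estimates of this type to bound the number of aggregate states for a single problem, independently of its size. Two-sided bounds from aggregation also appear in Dean et al. (1997) and Kattenbelt et al. (2010). Schemes shared by several tasks are studied by Abel et al. (2018) and Lehnert and Littman (2020). We know of no earlier matching bounds on the size of the best scheme for a parametric family.

With $d$ unspecified reward weights, the classical estimate and the entropy bound for convex functions (Bronshtein 1976) give $\exp(O((H/\varepsilon)^{d/2}))$ partitions. We show that the true dependence on $H$ is polynomial. One unspecified probability, by contrast, forces growth that is exponential in $\sqrt H$. In the notation and under the assumptions of the abstract, the contributions are as follows:

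- Every family has a scheme with $H^{O(N)}$ partitions whose upper bound is $\varepsilon$-tight, and one with $(AH)^{O(N)}$ partitions for which both bounds are $\varepsilon$-tight.
- Some families require $H^{\Omega(N)}$ partitions. Iterated Bellman inequalities with stage-dependent schemes do not remove this requirement.
- For the disjunctive LP, some families require $(AH)^{\Omega(N)}$ partitions.
- For comparison, a single fully specified problem requires $\Theta(H/\varepsilon)$ and $\Theta(AH/\varepsilon)$ partitions, respectively, in the worst case.

Two ingredients have close precedents. Lemma 5 adapts the polarity argument and the layers of summable thickness that Arya et al. (2022) used for polytope approximation. Lemma 7 is a discounted counterpart of the lower bound of Wang (2024) for parallel deterministic approximate counting, which also uses a potential function. Both lemmas are proved here.

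Section 2 introduces the model and the two programs. Section 3 contains the main results, Section 4 relates them to the patrol problem, and Section 5 concludes. The longer proofs of lemmas are in the Appendix.

## 2. Stochastic Dynamic Programming

A *family* of Markov decision processes has a finite state space $\mathcal S$, actions $u\in\{1,\dots,A\}$ and a discount factor $\lambda\in[1/2,1)$. We write $H=1/(1-\lambda)$.

In each period an independent disturbance takes the value $l\in\{0,\dots,m\}$ with probability $p_l$. The state then moves according to a known stochastic matrix $P_{u,l}$, which accounts for any randomness whose law is specified. The reward $R_u(x;\rho)\in[0,1]$ is affine in $\rho\in[0,1]^d$. The parameter $\omega=(\rho,p)$ ranges over the product of this cube and the probability simplex.

We put $n=d+m$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $m$ and may change from line to line. Define

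$$Q_\omega(V;x,u)=(1-\lambda)R_u(x;\rho)+\lambda\sum_{l=0}^m p_l\sum_yP_{u,l}(x,y)V(y),\qquad (T_\omega V)(x)=\max_uQ_\omega(V;x,u).$$

The optimal value function $V^*_\omega$ is the fixed point of $T_\omega$. The factor $1-\lambda$ normalizes it to lie in $[0,1]$. We fix an optimal stationary policy $\pi^*_\omega$ for each $\omega$, and omit $\omega$ when it is clear.

### 2.1. Linear Programming Approach

A *scheme* $\mathcal P$ divides $\mathcal S$ into disjoint sets, called *partitions*. Write $x'\sim x$ when $x'$ and $x$ share a partition, and let

$$(T^+V)(x)=\max_u\max_{x'\sim x}Q(V;x',u),\qquad (T^-V)(x)=\max_u\min_{x'\sim x}Q(V;x',u).$$

The two programs of Park et al. minimize a positively weighted sum of the values $V(x)$ over functions that are constant on partitions. The restricted LP has the constraints $V\ge T^+V$, and the disjunctive LP has the constraints $V\ge T^-V$. Both operators are monotone $\lambda$-contractions. We denote their fixed points by $U$ and $W$, respectively.

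Let $\pi$ assign an action, and $\sigma$ a member state, to each partition $\mathcal S_i$. These choices define a Markov chain on the partitions. Its value $J^{\pi,\sigma}$ solves $J(x)=Q(J;\sigma(i),\pi(i))$ for $x\in\mathcal S_i$. The following facts are standard.

**Lemma 1.** *The solutions of the restricted and disjunctive LPs are $U$ and $W$, and $W\le V^*\le U$. If $V\ge T^+V$ then $V\ge U$, and if $V\le T^-V$ then $V\le W$. At every state,*

$$U=\max_{\pi,\sigma}J^{\pi,\sigma},\qquad W=\max_\pi\min_\sigma J^{\pi,\sigma}.$$

For the scheme whose partitions are single states, $U=W=V^*$. We call $U-V^*$ the *upper error* and $V^*-W$ the *lower error* of a scheme.

The next lemma gives coordinates in which all these chains depend smoothly on the parameter. It uses the familiar square-root parametrization of a probability law.

**Lemma 2.** *There is a map $\theta\mapsto\omega(\theta)$ from $\mathbb R^n$ to the parameter set that carries a box $\Lambda=[0,C]^d\times[0,C\sqrt H]^m$ onto that set and has the following property. For every family, scheme, $\pi$, $\sigma$ and $x$, the first and second derivatives of $\theta\mapsto J^{\pi,\sigma}_{\omega(\theta)}(x)$ in any unit direction have absolute value at most $1$.*

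We use $\theta$ as a subscript in place of $\omega(\theta)$. By Lemmas 1 and 2, the functions $U_\theta(x)$, $V^*_\theta(x)$ and $W_\theta(x)$ are $1$-Lipschitz in $\theta$. The first two become convex when $|\theta|^2/2$ is added.

## 3. Bounds using Partitioning

A scheme may depend on the family in any way, but it may not depend on $\omega$. Its upper or lower bound is *$\varepsilon$-tight* if the corresponding error is at most $\varepsilon$ at every state and every $\omega$. Throughout,

$$N=H^{m/2}\varepsilon^{-n/2}.$$

### 3.1. Construction of the Partitions

**Theorem 1.** *Let $n\ge1$, $H\ge2$ and $0<\varepsilon\le1$. Every family has a scheme with at most $H^{CN}$ partitions whose upper bound is $\varepsilon$-tight. It also has a scheme with at most $(AH)^{CN}$ partitions for which both bounds are $\varepsilon$-tight.*

The classical argument records $V^*_\theta(x)$ to precision $\varepsilon/H$ for every $\theta$. We record it finely at only $O(N)$ parameter values, which depend on the partition. A trajectory can move many times between partitions that record different parameter values, so we must show that these moves do not accumulate error. The first of three lemmas does this.

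**Lemma 3.** *Fix $\omega$, $\tau\ge0$, $\delta>0$, a scheme $\mathcal P$ and a union $\mathcal B$ of its partitions. Let $\mathcal P'$ refine $\mathcal P$, with $\lfloor V^*/\delta\rfloor$ constant on each partition of $\mathcal P'$ inside $\mathcal B$. If the upper error of $\mathcal P$ is at most $\tau$ outside $\mathcal B$, then that of $\mathcal P'$ is at most $\tau+H\delta$ everywhere. The same holds for the lower error if $\pi^*$ is also constant on each partition of $\mathcal P'$ inside $\mathcal B$.*

*Proof of Lemma 3.* Let $U,W$ be the bounds of $\mathcal P$. Put $\check V=\delta\lfloor V^*/\delta\rfloor$ and

$$V^+=\check V+H\delta+\tau,\qquad V^-=\check V-\lambda H\delta-\tau .$$

Since $1+\lambda H=H$, both $V^+-V^*$ and $V^*-V^-$ lie in $[\tau,\tau+H\delta]$. Hence

$$TV^+\le V^*+\lambda(\tau+H\delta)\le V^+,\qquad Q(V^-;x,\pi^*(x))\ge V^*(x)-\lambda(\tau+H\delta)\ge V^-(x).$$

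The function $G=\min(U,V^+)$ equals $U$ outside $\mathcal B$, so it is constant on the partitions of $\mathcal P'$. Monotonicity gives $TG\le G$. Thus $G$ is feasible for the restricted LP of $\mathcal P'$, which proves the first assertion.

For the second, $G=\max(W,V^-)$ is likewise constant on the partitions of $\mathcal P'$. On a partition where $G=W$, use the action that attains $T^-W$ on its parent in $\mathcal P$. Any other partition lies inside $\mathcal B$, and there we use $\pi^*$. This shows $G\le T^-G$ for $\mathcal P'$, and Lemma 1 applies. ∎

Next, fix a scheme and a state $x$, and let

$$F(\theta)=U_\theta(x)+\tfrac32|\theta|^2. \tag{1}$$

Call $v\in\mathbb R^n$ *$\eta$-flat at $\theta$* if some subgradient $q$ of $F$ at $\theta$ satisfies $F(\theta\pm v)-F(\theta)\mp q\cdot v\le\eta$ for both signs. Since $F-|\theta|^2$ is convex, such a vector has $|v|^2\le\eta$. Accuracy transfers along flat vectors with little loss.

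**Lemma 4.** *Let $v$ be $\eta$-flat at $\theta$, let $0<t\le1/2$ and let $\tau\ge\eta$. If the upper error at $x$ is at most $\tau$ for the parameter $\theta+tv$, then it is at most $(1+22t)\tau$ for $\theta$. If both errors at $x$ are at most $\tau$ for $\theta+tv$, then both are at most $(1+22t)\tau$ for $\theta$.*

Finally, we need parameter sets that are common to all states and are linked by flat vectors with few exceptions. Let $\Lambda_j$ be the set of points within distance $2^{-j}$ of $\Lambda$, and let $N_\eta=H^{m/2}\eta^{-n/2}$.

**Lemma 5.** *For $0<\eta\le1$ there are sets $X_0,X_1,\ldots\subset\mathbb R^n$ such that:*

*(a) $|X_0\cap\Lambda_0|\le CN_\eta$, and every point of $\mathbb R^n$ is within $\sqrt n\,4^{-j}$ of $X_j$.*

*(b) For every $F$ of the form (1) and every $j\ge1$, at most $C2^{-j}N_\eta$ points $\theta\in X_j\cap\Lambda_j$ are exceptional. Here $\theta$ is exceptional if no $\eta$-flat vector $v$ at $\theta$ has $\theta+2^{-j}v\in X_{j-1}$.*

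*Proof of Theorem 1.* We treat both bounds together. For the upper bound alone, omit every use of $\pi^*$ and of the lower error. Set

$$\eta=\frac{\varepsilon}{e^{23}+2},\qquad \delta_j=\frac{2^{-j}\eta}{H},\qquad \tau_0=\eta,\qquad \tau_j=(1+23\cdot2^{-j})\tau_{j-1}.$$

Then $\eta\le\tau_j\le e^{23}\eta$ and $N_\eta\le CN$. The proof has four steps.

1. *An initial scheme.* Bronshtein's (1976) theorem states that the convex functions on a unit cube of $\mathbb R^n$ with a given uniform bound and a given Lipschitz constant can be covered by $\exp(O(\eta^{-n/2}))$ sup-norm balls of radius $\eta$. Cover $\Lambda_0$ by $CH^{m/2}$ unit cubes. On the cube with center $\theta_c$, apply the theorem to the functions $V^*_\theta(x)+|\theta-\theta_c|^2/2$. Assign each state one covering ball per cube, and group states with identical assignments. This gives a scheme $\mathcal P_{-1}$ with at most $e^{CN}$ partitions. Within each of them, $V^*_\theta$ varies by at most $2\eta$ for every $\theta\in\Lambda_0$.

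2. *Refinement.* For $j\ge0$, give each partition of $\mathcal P_{j-1}$ a list of parameter values. For $j=0$ the list is $X_0\cap\Lambda_0$. For $j\ge1$ it consists of the exceptional points of $X_j\cap\Lambda_j$ for the function (1) formed with the upper bound of $\mathcal P_{j-1}$. That function is the same for all states of the partition. Obtain $\mathcal P_j$ by splitting each partition according to the values of $\lfloor V^*_\theta(x)/\delta_j\rfloor$ and $\pi^*_\theta(x)$ for all $\theta$ on its list.

3. *Accuracy.* We claim that both errors of $\mathcal P_j$ are at most $\tau_j$ for every $\theta\in X_j\cap\Lambda_j$. For $j=0$, use Lemma 3 with $\mathcal B=\mathcal S$ and $\tau=0$.

   For $j\ge1$, fix $\theta$ and let $\mathcal B$ be the union of the partitions that list it. A state outside $\mathcal B$ has an $\eta$-flat vector $v$ with $\theta+2^{-j}v\in X_{j-1}$. This point lies in $\Lambda_{j-1}$ because $|v|\le1$. By induction and Lemma 4, both errors of $\mathcal P_{j-1}$ at $\theta$ are at most $(1+22\cdot2^{-j})\tau_{j-1}$ outside $\mathcal B$. Lemma 3 adds $H\delta_j\le2^{-j}\tau_{j-1}$, which proves the claim.

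   Stop at an index $j$ with $\sqrt n\,4^{-j}\le\min(\eta,2^{-j})$. Every point of $\Lambda$ is then within $\eta$ of $X_j\cap\Lambda_j$. The errors are $2$-Lipschitz, so they are at most $\tau_j+2\eta\le\varepsilon$ on $\Lambda$.

4. *Size.* By step 1, each listed point at stage $j$ splits a partition into at most $(2\eta/\delta_j+2)A\le2^{j+2}AH$ parts. By Lemma 5, the logarithm of the final number of partitions is at most
$$CN+\sum_{j\ge0}C2^{-j}N\log(2^{j+2}AH)\le CN\log(AH).$$
The factor $A$ is absent when $\pi^*$ is not recorded. ∎

### 3.2. Lifted Restricted Linear Programs

We prove the converse for a wider class of procedures. An *upper certificate* consists of schemes $\mathcal P_0,\dots,\mathcal P_{L-1}$ and, for each $\omega$, functions $V^j_\omega$ that are constant on the partitions of $\mathcal P_j$ and satisfy

$$V^j_\omega\ge T_\omega V^{j+1}_\omega\qquad(\text{indices modulo }L). \tag{2}$$

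A *lower certificate* satisfies the reverse inequalities. Iterating (2) shows that every $V^j_\omega$ lies above $V^*_\omega$, or below it for a lower certificate. The *width* is the largest number of partitions in any one scheme. The certificate has *accuracy* $\varepsilon$ if $|V^0_\omega(x)-V^*_\omega(x)|\le\varepsilon$ for all $x$ and $\omega$.

The bounds $U$ and $W$ are certificates with $L=1$. The iterated program of Park et al. is the case in which all $L$ schemes coincide.

**Theorem 2.** *Let $n\ge1$. There is $\varepsilon_0(d,m)>0$ such that, whenever $A\ge2$, $H\ge2$ and $A^{-H}\le\varepsilon\le\varepsilon_0$, some family has the following property. Every upper or lower certificate of accuracy $\varepsilon$, of any length $L$, has width at least $H^{cN}$.*

We first find about $N$ parameter values at which the value of a state can be adjusted independently. We then force a certificate to follow a discounted running average at each of them. The two steps rest on the following lemmas.

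**Lemma 6.** *Let $n\ge1$, $0<s\le1$ and $\nu=\lceil H\rceil$. There are parameters $\omega_1,\dots,\omega_K$, with $cH^{m/2}s^{-n}\le K\le CH^{m/2}s^{-n}$, and payoffs $g_1,\dots,g_K\in[0,1]$ as follows. Each $g_k$ is a function of $\rho$ and of $2\nu$ consecutive disturbances, and is affine in $\rho$. With $\Delta=s^2/(1024n)$,*

$$\mathbf E_{\omega_i}g_i\ge\mathbf E_{\omega_i}g_k+\Delta\qquad(k\ne i).$$

**Lemma 7.** *Let $h\ge300\varepsilon$, and let $\mathcal G$ be the grid in $[0,1]^K$ with spacing $1/\lceil h/\varepsilon\rceil$. Suppose a family has states $x_b$, parameters $\omega_i$ and constants $f_i$ such that*

$$V^*_{\omega_i}(x_b)=f_i+hb_i\qquad(b\in\mathcal G,\ 1\le i\le K). \tag{3}$$

*Then finitely many states can be added so that every upper or lower certificate of accuracy $\varepsilon$ has a scheme in which at least*

$$\left(\frac{Hh}{30000\,\varepsilon}\right)^{\lceil K/2\rceil}$$

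*partitions meet the added states.*

*Proof of Theorem 2.* Apply Lemma 6 with $s=B\sqrt\varepsilon$, where the constant $B\ge1$ is chosen below, and put $\varepsilon_0=B^{-2}$.

For $b\in[0,1]^K$, let $x_b$ be the root of an $A$-ary decision tree of depth $D=\lceil\log_AK\rceil$. Label its leaves with elements of $\{1,\dots,K\}$, using every label. From a leaf labeled $k$, the state records the next $2\nu$ disturbances, regardless of the actions. It then becomes absorbing, with reward $(g_k+\Delta b_k)/2$ per period. All earlier rewards are zero.

Under $\omega_i$, label $i$ is optimal for every $b$, by Lemma 6. Thus (3) holds with

$$f_i=\tfrac12\lambda^{D+2\nu}\,\mathbf E_{\omega_i}g_i,\qquad h=\tfrac12\lambda^{D+2\nu}\Delta .$$

Only the finitely many trees with $b\in\mathcal G$ are included in the family.

Since $K\le CN$ and $\log_A(1/\varepsilon)\le H$, we have $D+2\nu\le CH$, with $C$ independent of $B$. Also $\lambda^H\ge1/4$. Hence $h\ge cB^2\varepsilon$, and we can fix $B$ so that $h\ge30000\,\varepsilon$. Now $K\ge cN$, and Lemma 7 gives width at least $H^{K/2}$. ∎

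**Remark 1.** Under the assumptions of Theorem 2, merely approximating every $V^*_\omega$ to within $\varepsilon$ by a piecewise constant function takes $2^{\Theta(N)}$ partitions in the worst case. Step 1 of Theorem 1 gives sufficiency, and the states $x_b$ with $b\in\{0,1\}^K$ give necessity. Requiring the Bellman inequalities therefore multiplies the logarithm of the worst-case number of partitions by $\Theta(\log H)$.

**Remark 2.** General basis functions can be far more economical. Take the constant function and the functions $V^*_{\theta'}$ for $\theta'$ in a $\delta$-net of $\Lambda$, where $\delta=\varepsilon/(3H)$. If $|\theta-\theta'|\le\delta$, then $V^*_{\theta'}+2H\delta$ satisfies the Bellman inequalities at $\theta$ and is within $\varepsilon$ of $V^*_\theta$. This uses only $O(H^{m/2}(H/\varepsilon)^n)$ basis functions.

### 3.3. Lower Bound for the Optimal Value Function

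The disjunctive LP uses one action throughout a partition. This has a further cost, which matches Theorem 1.

**Theorem 3.** *Under the assumptions of Theorem 2, there is a family for which every scheme with an $\varepsilon$-tight lower bound $W$ has at least $(AH)^{cN}$ partitions.*

*Proof of Theorem 3.* To the family of Theorem 2 add a state $y_a$ for each $a\in\{1,\dots,A\}^K$. At $y_a$, action $u$ earns zero and leads to $x_b$, where $b_i=1$ if $a_i=u$ and $b_i=0$ otherwise. Then $V^*_{\omega_i}(y_a)=\lambda(f_i+h)$.

Suppose $y_a\sim y_{a'}$ and $a_i\ne a'_i$. Under $\omega_i$, every action has $Q(V^*;\cdot,u)=\lambda f_i$ at one of these two states. Hence

$$W(y_a)=(T^-W)(y_a)\le(T^-V^*)(y_a)\le\lambda f_i,$$

and the lower error is at least $\lambda h>\varepsilon$. The states $y_a$ therefore lie in distinct partitions. Together with the proof of Theorem 2, this gives at least $\max(A^K,H^{K/2})\ge(AH)^{K/4}$ partitions. ∎

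**Remark 3.** The factor $A$ disappears if the maximum and minimum in $T^-$ are exchanged, as in the game-based bounds of Kattenbelt et al. (2010). The fixed point is then $\min_\sigma\max_\pi J^{\pi,\sigma}$, so the proof of Lemma 4 is unchanged. Lemma 3 needs only $G\le TG$, which does not require a common action. That variant therefore needs $H^{\Theta(N)}$ partitions under the assumptions of Theorem 2.

The same tools settle the case without free parameters, where sufficiency is the classical estimate.

**Theorem 4.** *Let $d=m=0$, $H\ge2$ and $0<\varepsilon\le1/600$. In the worst case, the least number of partitions that makes $U$ $\varepsilon$-tight lies between $H/(60000\,\varepsilon)$ and $H/\varepsilon+1$. For $W$, both figures are multiplied by $A$.*

*Proof of Theorem 4.* For sufficiency, use Lemma 3 with $\mathcal B=\mathcal S$, $\tau=0$ and $\delta=\varepsilon/H$. For necessity, apply Lemma 7 with $K=1$ and absorbing states $x_b$ of reward $(1+b)/2$, so that $f_1=h=1/2$.

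To obtain the factor $A$, take $A$ copies of this construction. At the states added by Lemma 7 to copy $a$, keep action $a$ and let every other action lead to an absorbing state of reward zero. The optimal values at the added states are unchanged, and they are at least $1/6$ by (6) below. If added states of different copies shared a partition, then $W\le0$ there, so an $\varepsilon$-tight scheme separates them.

At the added states of copy $a$ we have $0<W\le TW$, and hence $W\le Q(W;\cdot,a)$. This is the only Bellman inequality that the proof of Lemma 7 uses, apart from $W\le V^*$. Each copy thus requires $H/(60000\,\varepsilon)$ partitions of its own. ∎

## 4. Perimeter Patrol Problem

In the patrol model of Park et al., the vehicle has three actions; an unavailable action can be treated as a copy of an available one. The reward is affine in the delay weight. For weights in a bounded interval it can be rescaled to $[0,1]$, so that $\varepsilon$ is measured relative to the reward range. In each period an alert either arrives or does not, and its station is drawn from a known law. Thus $d=m=1$.

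By Theorem 1, some scheme with $H^{O(\sqrt H/\varepsilon)}$ partitions makes both bounds $\varepsilon$-tight for all these weights and all arrival rates. If the arrival rate is fixed, $H^{O(1/\sqrt\varepsilon)}$ partitions suffice. Neither count depends on the number of stations, the length of the perimeter or the cap on delays.

We do not claim that the patrol model itself needs this many partitions. Our examples do, however, share the order structure that Park et al. identify in it. Each state has a discrete label, such as a tree position or a word length, together with a numerical vector, namely $b$ or a word of such vectors. Order states with the same label componentwise, and give each $y_a$ its own label. Common actions and common random draws preserve this order, and the rewards are monotone in it. These two properties alone therefore cannot improve the worst-case rates.

## 5. Conclusions

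For fixed $d+m\ge1$, $A\ge2$, $H\ge2$ and $A^{-H}\le\varepsilon\le\varepsilon_0$, we have determined the worst-case size of the best parameter-independent scheme, up to a constant factor in the exponent. It is $H^{\Theta(N)}$ for the restricted LP and $(AH)^{\Theta(N)}$ for the disjunctive LP. Each free reward weight contributes a factor $\varepsilon^{-1/2}$ to $N$, and each free probability a factor $(H/\varepsilon)^{1/2}$. Iterated Bellman inequalities do not change the first rate, even when the scheme varies between stages.

Our constants are large, and the construction uses the optimal value functions. It remains open whether comparable schemes can be found efficiently for structured models, and what the exact requirement of the patrol model is.

## Appendix

### A. Proofs of the lemmas in Section 2.1

*Proof of Lemma 1.* If a monotone contraction maps $V$ below itself, then iteration shows that its fixed point lies below $V$. The same holds with the order reversed. Since $T^-\le T\le T^+$, all assertions except the two formulas follow.

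The operator that defines $J^{\pi,\sigma}$ is at most $T^+$, so $J^{\pi,\sigma}\le U$. Equality holds for a pair that attains the maxima in $T^+U$. For fixed $\pi$, the same argument shows that $\min_\sigma J^{\pi,\sigma}$ is the fixed point of the operator that uses $\pi$ and minimizes over each partition. That operator is at most $T^-$, and for a suitable $\pi$ it agrees with $T^-$ at $W$. This gives the formula for $W$. ∎

*Proof of Lemma 2.* Let $a(\varphi)\in\mathbb R^{m+1}$ be the unit vector with spherical coordinates $\varphi\in\mathbb R^m$, with $a=1$ if $m=0$. For a constant $\kappa\in(0,1]$, set

$$\rho_i=\sin^2(\kappa\theta_i),\qquad \varphi=\kappa H^{-1/2}(\theta_{d+1},\dots,\theta_n),\qquad p_l=a_l(\varphi)^2 .$$

A box of the stated form, with $C=\pi/(2\kappa)$, covers the parameter set.

Let $G_k$ be the diagonal matrix whose entry at $(l_1,\dots,l_k)$ is the expected reward of the chain at time $k$, given those disturbances. Its entries lie in $[0,1]$, are affine in $\rho$ and do not involve $p$. With $\psi_k=a^{\otimes k}$,

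$$J^{\pi,\sigma}(x)=(1-\lambda)\sum_{k\ge0}\lambda^k\langle\psi_k,G_k\psi_k\rangle .$$

Let primes denote derivatives in a fixed unit direction. Then $\|G_k'\|,\|G_k''\|\le C\kappa$, while $|a'|\le C\kappa/\sqrt H$ and $|a''|\le C\kappa/H$. Because $a\perp a'$, tensor products with $a'$ in different sets of positions, and $a$ elsewhere, are orthogonal. Hence

$$|\psi_k'|^2=k|a'|^2,\qquad |\psi_k''|\le k|a''|+2k|a'|^2 .$$

By the product rule, the first two derivatives of $\langle\psi_k,G_k\psi_k\rangle$ have absolute value at most $C\kappa(1+k/H)$. The weights $(1-\lambda)\lambda^k$ sum to $1$ and have mean at most $H$. A sufficiently small $\kappa$ gives the result. ∎

### B. Proofs of the lemmas in Section 3.1

*Proof of Lemma 4.* All functions are evaluated at the state $x$. For $|s|\le1$, convexity and flatness give

$$0\le F(\theta+sv)-F(\theta)-s\,q\cdot v\le|s|\eta .$$

As $|v|^2\le\eta$, it follows that $U_{\theta+sv}$ differs from $U_\theta+s(q-3\theta)\cdot v$ by at most $\frac32|s|\eta$.

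Let $J$ be any chain value from Lemma 1, for either the given scheme or the scheme of single states. Put $g(s)=U_{\theta+sv}-J_{\theta+sv}\ge0$. By Lemma 2 and Taylor's theorem, there is a number $\alpha$ with

$$|g(s)-g(0)-\alpha s|\le2|s|\eta\qquad(|s|\le1).$$

Since $g(\pm1)\ge0$, we have $|\alpha|\le g(0)+2\eta$. Therefore

$$(1-t)\bigl(g(0)+4\eta\bigr)\le g(t)+4\eta\le(1+t)\bigl(g(0)+4\eta\bigr). \tag{4}$$

These inequalities are preserved by pointwise maxima and minima of functions $g$. By Lemma 1, they hold for $g=U-V^*$ and for $g=U-W$.

For $t\le1/2$, (4) implies $|g(0)-g(t)|\le2t(g(t)+4\eta)$. Hence $U-V^*$ changes by at most $10t\tau$ between the two parameters. If both errors are at most $\tau$ at $\theta+tv$, then $U-W$ changes by at most $12t\tau$. The difference $V^*-W$ then changes by at most $22t\tau$. ∎

*Proof of Lemma 5.* We use two published results.

- *Relative approximation* (Li et al. 2001, Har-Peled and Sharir 2011), applied to ellipsoids, which have finite VC dimension. For $0<\xi\le1/2$ there is a multiset of at most $C\xi^{-1}\log(1/\xi)$ points of $[0,1)^n$ such that, for each intersection $R$ of the cube with an ellipsoid, the fraction of the points in $R$ differs from $\operatorname{vol}R$ by at most $\frac12\max(\operatorname{vol}R,\xi)$.
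- *John's theorem* (John 1948). Every convex body in $\mathbb R^n$ lies between $q+E$ and $q+nE$ for some point $q$ and some ellipsoid $E$ centered at the origin.

**The sets $X_j$.** Put $\zeta_j=\eta^{n/2}4^{-(n+1)j}$ and $C_1=(32n+2)^n$. Take the multiset above with $\xi=4^{-(n+1)j}/C_1$, repeat it periodically, and scale by $\sqrt\eta$. Let $X_j$ be the resulting set.

An ellipsoid of diameter at most $32n\sqrt\eta$ meets at most $C_1$ of the scaled cubes. For such ellipsoids we obtain:

(i) if the volume is at least $\zeta_j$, the ellipsoid meets $X_j$;

(ii) if the volume is at most $w$, where $w\ge\zeta_j$, it contains at most $C(j+1)w/\zeta_j$ points of $X_j$.

Each scaled cube holds at most $C$ points of $X_0$, and a ball of volume $\zeta_j$ has radius at most $\sqrt{n\eta}\,4^{-j}$. This proves (a).

**An ellipsoid of flat vectors.** Let

$$D_\theta=\{q:\ F(\theta')\ge F(\theta)+q\cdot(\theta'-\theta)-\eta\ \text{ for all }\theta'\}.$$

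This set is closed and convex. Since $F-|\theta|^2$ is convex, it contains the ball of radius $2\sqrt\eta$ about any subgradient at $\theta$. Testing with $|\theta'-\theta|=1$ and using the Lipschitz bound on $U$ gives

$$|q-3\theta|\le4\qquad(q\in D_\theta). \tag{5}$$

Choose $q_\theta+E_\theta\subset D_\theta\subset q_\theta+nE_\theta$ by John's theorem, and let

$$E^*_\theta=\{v:\ e\cdot v\le\eta/(4n)\ \text{ for all }e\in E_\theta\}.$$

This is a centered ellipsoid, and $\operatorname{vol}E_\theta\cdot\operatorname{vol}E^*_\theta=c\,\eta^n$.

Every $v\in E^*_\theta$ is $\eta$-flat at $\theta$. To see this, take subgradients $q_0$ at $\theta$ and $q_1$ at $\theta+v$, and put $\alpha=(q_1-q_0)\cdot v$. The subgradient inequalities give

$$F(\theta+v)-F(\theta)-q_0\cdot v\le\alpha,\qquad F(\theta')\ge F(\theta)+q_1\cdot(\theta'-\theta)-\alpha\quad\text{for all }\theta'.$$

If $\alpha>\eta$, then $q=q_0+(\eta/\alpha)(q_1-q_0)$ belongs to $D_\theta$ and $(q-q_0)\cdot v=\eta$. But $q-q_0\in2nE_\theta$ forces $(q-q_0)\cdot v\le\eta/2$. Hence $\alpha\le\eta$. The same argument applies to $-v$. In particular, $E^*_\theta$ has diameter at most $2\sqrt\eta$.

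**Counting exceptional points.** Fix $j\ge1$ and put $w=2^{nj}\zeta_{j-1}$. If $\theta$ is exceptional, then $\theta+2^{-j}E^*_\theta$ misses $X_{j-1}$. By (i), $\operatorname{vol}E^*_\theta<w$. The set $Z_\theta=q_\theta+\frac12E_\theta$ therefore has volume at least $c\,\eta^n/w$.

Suppose $q\in Z_\theta\cap Z_{\theta'}$ for exceptional $\theta,\theta'$. For each $e\in E_\theta$ we have $q+e/2\in D_\theta$ and $q\in D_{\theta'}$. Adding the two defining inequalities gives $e\cdot(\theta'-\theta)\le4\eta$. Thus $\theta'\in\theta+16nE^*_\theta$. By (ii), no point lies in more than $C(j+1)w/\zeta_j$ of the sets $Z_\theta$ with $\theta$ exceptional.

By (5), all these sets lie in a region of volume at most $CH^{m/2}$. The number of exceptional points is consequently at most

$$CH^{m/2}\,\frac{(j+1)w^2}{\zeta_j\,\eta^n}\le C(j+1)4^{-j}N_\eta\le C2^{-j}N_\eta .\qquad∎$$

### C. Proofs of the lemmas in Section 3.2

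*Proof of Lemma 6.* Let the $\omega_i$ be the points whose coordinates $\rho_1,\dots,\rho_d$ lie in $s\mathbb Z\cap[0,1]$ and whose coordinates $p_1,\dots,p_m$ lie in $(s/\sqrt\nu)\mathbb Z\cap[0,1/m]$. Their number has the stated order.

We view $k$ as a guess of the parameter and let $g_k$ be the average of $n$ scores in $[0,1]$, one for each coordinate. It suffices that a wrong guess in a coordinate lowers the expected score of that coordinate by at least $s^2/1024$.

For a guess $r$ of $\rho_j$, use the usual quadratic score

$$\tfrac12(1+2r\rho_j-r^2)=\tfrac12\bigl(1+\rho_j^2-(\rho_j-r)^2\bigr).$$

It is affine in $\rho_j$, and a wrong guess loses at least $s^2/2$.

For a guess $q$ of $p_l$, let $\psi(z)$ be $\frac12+(z-z_0)/(16\sqrt\nu)$ truncated to $[0,1]$. Put $\phi(p)=\mathbf E\,\psi(\mathrm{Bin}(\nu,p))$, and choose $z_0$ by continuity so that $\phi(q)=1/2$. Let $S$ and $S'$ count the occurrences of $l$ in the first and second blocks of $\nu$ disturbances. The score $\psi(S)(1-\psi(S'))$ has expectation

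$$\tfrac14-\bigl(\phi(p_l)-\tfrac12\bigr)^2 .$$

It remains to show that $|\phi(p)-1/2|\ge s/32$ when $|p-q|\ge s/\sqrt\nu$. Since $\mathbf E|\mathrm{Bin}(\nu,q)-\nu q|\le\sqrt\nu/2$, we have $|\psi(\nu q)-1/2|\le1/32$, and so $|\nu q-z_0|\le\sqrt\nu/2$. With $\tilde S\sim\mathrm{Bin}(\nu-1,p)$,

$$\phi'(p)=\nu\,\mathbf E\bigl[\psi(\tilde S+1)-\psi(\tilde S)\bigr]\ge0 .$$

If $|p-q|\le1/\sqrt\nu$, Chebyshev's inequality gives $|\tilde S-z_0|\le\frac72\sqrt\nu$ with probability at least $3/4$. On this event, $\tilde S$ and $\tilde S+1$ both lie in the linear part of $\psi$. Hence $\phi'(p)\ge\sqrt\nu/32$ on this interval. The required inequality follows because $\phi$ is nondecreasing and $s\le1$. ∎

*Proof of Lemma 7.* Put

$$\mu=\lambda^2\ge\tfrac14,\qquad \beta=1-\mu\le\frac2H,\qquad \gamma=\frac{\lambda}{1+\lambda}\ge\tfrac13,\qquad \xi=\frac{3\varepsilon}h\le\frac1{100},$$

and choose $\ell$ with $\mu^\ell\le\xi$.

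**The added states.** Add one state for each word of length at most $\ell$ over the alphabet $\mathcal G$. These states have reward zero, and all actions act alike. The word $wb$, with last letter $b$, moves to $w$ with probability $\lambda$ and to $x_b$ otherwise. The empty word $\emptyset$ stays in place with probability $\lambda$ and moves to $x_0$ otherwise. Since $\lambda(1-\lambda)=\beta\gamma$,

$$V^*_{\omega_i}(w)=\gamma\bigl(f_i+hz^*_i(w)\bigr),\qquad z^*(\emptyset)=0,\qquad z^*(wb)=\mu z^*(w)+\beta b. \tag{6}$$

Take a certificate of accuracy $\varepsilon$ in which at most $M$ partitions of each scheme meet the words. Define $z(w)\in\mathbb R^K$ by

$$V^{\ell-|w|}_{\omega_i}(w)=\gamma\bigl(f_i+hz_i(w)\bigr).$$

On words of any given length, $z$ takes at most $M$ values. Put $e(w)=z(w)-z^*(w)$ and $r(wb)=z(wb)-\mu z(w)-\beta b$.

For an upper certificate, (2) and $V^j\ge V^*$ show that $e$ and $r$ are nonnegative. For a lower certificate, both are nonpositive. In either case, writing $\|\cdot\|$ for the $\ell_1$ norm,

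$$\|e(wb)\|=\mu\|e(w)\|+\|r(wb)\|. \tag{7}$$

Accuracy gives $\|e(w)\|\le\xi K$ when $|w|=\ell$.

**Steering toward a target.** Fix $y\in[1/3,2/3]^K$, and define

$$\chi(z,y)=\sum_{i=1}^K\min\bigl(\mu|z_i-y_i|,\ \beta/3\bigr),\qquad \Psi(w)=\|e(w)\|-\|z(w)-y\| .$$

Given $w$, truncate each coordinate of $\mu(z(w)-y)/\beta$ to $[-1/3,1/3]$ and subtract the result from $y$. This gives a point of $[0,1]^K$. Round it to a letter $b\in\mathcal G$, which changes each coordinate by at most $\xi$. Then

$$\|\mu z(w)+\beta b-y\|\le\mu\|z(w)-y\|-\chi(z(w),y)+\beta\xi K .$$

By (7) and the triangle inequality, the terms $\|r(wb)\|$ cancel and

$$\Psi(wb)\ge\mu\Psi(w)+\chi(z(w),y)-\beta\xi K .$$

Start from the empty word, where $\Psi\ge-\|y\|\ge-K$, and append $\ell$ letters in this way. At the end, $\Psi\le\xi K$. With $\chi_t(y)=\min_{|w|=t}\chi(z(w),y)$, we conclude that

$$\sum_{t=0}^{\ell-1}\mu^{\ell-1-t}\chi_t(y)\le3\xi K\qquad\text{for every }y. \tag{8}$$

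**A random target.** Let $y$ be uniform on $[1/3,2/3]^K$. The weights in (8) sum to at least $1/(2\beta)$, so some $t$ has $\mathbf E\chi_t(y)\le6\xi\beta K$. By Markov's inequality, with probability at least $1/2$ one of the at most $M$ vectors $z$ at length $t$ satisfies $\chi(z,y)\le12\xi\beta K$.

For such a vector, at least $\lceil K/2\rceil$ terms of $\chi(z,y)$ are at most $24\xi\beta$, which is less than $\beta/3$. In those coordinates $|z_i-y_i|\le96\xi\beta$. For fixed $z$ and $i$, this event has probability at most $576\xi\beta\le1152\,\xi/H$. The coordinates of $y$ are independent, so a union bound gives

$$\tfrac12\le M\,2^K\,(1152\,\xi/H)^{\lceil K/2\rceil}.$$

Since $2^{K+1}\le8^{\lceil K/2\rceil}$ and $\xi=3\varepsilon/h$,

$$M\ge\left(\frac{Hh}{27648\,\varepsilon}\right)^{\lceil K/2\rceil}\ge\left(\frac{Hh}{30000\,\varepsilon}\right)^{\lceil K/2\rceil}.\qquad∎$$
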